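# Maximization of Information Divergence from i.i.d. Sequences and Sylvester's Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The information divergence from the distributions of i.i.d. sequences of length $n$ over $d$ letters is maximized. For all $n$ and $d$, the maximum lies less than $\sigma=1.0823\ldots$ below the elementary bound $n\ln d-\ln^+(d/n)$. Here $\sigma$ is the entropy of $(\frac12,\frac13,\frac17,\frac1{43},\dots)$, the reciprocals of Sylvester's sequence. This constant is approached exactly when $n-d\to+\infty$ and $n/d\to1$, and then the masses of the global maximizers converge to those reciprocals. More generally, let $n/d\to\alpha>0$, with $\alpha$ irrational or $n-\alpha d\to+\infty$. Then the distance of the maximum from $n\ln d$ converges to the value of a minimum-entropy bin packing problem, and the number of atoms of the maximizers tends to infinity. The packing problem is solved for $\alpha=q/p$ with $p$ dividing $q+1$.

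**Keywords:** Information divergence, Exponential family, Power measures, Bin packing, Sylvester's sequence.

## 1 Introduction

For a probability measure (pm) $P$ on the set $\{1,\dots,d\}^n$ of words let

$$\rho(P)\triangleq\inf_Q\,D(P\|Q^n),$$

where $D$ is the information divergence and $Q$ runs over the positive pm's on the $d$ letters. Counting gives

$$\rho(P)\leqslant n\ln d-\ln^+\tfrac dn,\qquad \ln^+\triangleq\max\{\ln,0\},$$

and the bound is attained when one of $n$, $d$ divides the other. How much can be lost when neither does, and what do the maximizers look like when the loss is greatest?

Maximization of the divergence from an exponential family was proposed by Ay [4], whose general results imply that a maximizer of $\rho$ has at most $d$ atoms; see also [13]. The closest earlier work is that of Matúš [12], who solved the case $d=2$. There, for $n\geqslant2$, each global maximizer sits on a single balanced word, and the loss vanishes as $n$ grows. His second result, on the binomial family, was extended to multinomial families by Juríček [9], using [5], and to box models in [1]. I have found no published treatment of $\rho$ for growing $d$.

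The answer is given by Sylvester's sequence

$$s_1=2,\qquad s_{k+1}=N_k+1,\qquad N_k\triangleq s_1\cdots s_k,$$

which begins $2,3,7,43,1807$ and satisfies $\sum_{i>k}1/s_i=1/N_k$ and $\sum_i1/s_i=1$. The supremum of the loss over all $n$ and $d$ is

$$\sigma\triangleq\sum_k\frac{\ln s_k}{s_k}=1.08238\ldots$$

(Propositions 1 and 4). This is deduced from a limit theorem for $n$ proportional to $d$ (Propositions 2 and 3). For $n\geqslant d$, the bound $d$ on the number of atoms of a global maximizer is lowered to $O(\ln d)$, and order $\ln\ln d$ is shown to be needed for some $n$ (Proposition 5).

## 2 Main results

Let $m_j$ be the expected number of occurrences of the letter $j$ under $P$, and let $c\triangleq n/d$. The infimum over $Q$ is attained or approached at $m/n$, so $\rho(P)=nH(m/n)-H(P)$, where $H$ is the Shannon entropy. Hence

$$\delta(n,d)\triangleq n\ln d-\max\rho=\min_P\,[H(P)+J(m)],$$

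where

$$J(m)\triangleq\sum_j m_j\ln\frac{m_j}c=\sum_jf(m_j),\qquad f(t)\triangleq t\ln\frac tc-t+c .$$

The function $f$ is convex and $0\leqslant f(t)\leqslant(t-c)^2/c$.

Think of the letters as bins of capacity $c$, and of a word of mass $w_i$ as $n$ pieces of size $w_i$. A *packing* consists of finitely or countably many masses $w_i>0$ summing to one, and of integers $a_{ij}\geqslant0$ with $\sum_ja_{ij}=n$. Bin $j$ holds $a_{ij}$ pieces of kind $i$ and has the load $m_j=\sum_iw_ia_{ij}$. Giving the mass $w_i$ to a word with the letter counts $a_i=(a_{ij})_j$ defines a pm. Coincidences of words only lower its entropy. Therefore every packing satisfies

$$\delta(n,d)\leqslant H(w)+J(m).\tag{1}$$

Write $\tau_k\triangleq\sum_{i>k}w_i$, $\eta(t)\triangleq-t\ln t$ and $G(x)\triangleq(1+x)\ln(1+x)-x\ln x$.

Free space can always be filled exactly at a bounded price. The geometric splitting used for this is familiar from minimum-entropy coupling [10].

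**Lemma.** *Let $g\in[0,\infty)^d$ have the sum $n\tau>0$ and at most $xn$ nonzero coordinates. Then $g=\sum_iu_ia_i$, where the $a_i$ are nonnegative integer vectors with the sum $n$, $u_i>0$, $\sum u_i=\tau$ and*

$$\textstyle\sum_i\eta(u_i)=\eta(\tau)+\tau\,G(x).$$

*Proof.* Let $\theta=1/(1+x)$. Since $\sum_j\lfloor g_j/(\theta\tau)\rfloor\geqslant n(1+x)-xn=n$, some $a_1$ satisfies $\theta\tau a_1\leqslant g$. Repeating with the remainder gives $u_i=\tau\theta(1-\theta)^{i-1}$. The geometric distribution with the parameter $\theta$ has the entropy $G(x)$. $\square$

**Proposition 1.** *For all positive integers $n$ and $d$,*

$$0\leqslant\delta(n,d)-\ln^+\tfrac dn<\sigma .$$

*The middle expression is less than $1.06$ unless $\frac56n<d<n$, in which case it is at most $\sigma-\frac1{10}(c-1)$.*

*Proof.* The pm $m/n$ is the distribution of the letter at a random position, so $H(m/n)\leqslant H(P)+\ln n$. Thus $\rho(P)\leqslant(n-1)\ln d+\ln n$. Together with $\delta\geqslant0$, this is the left inequality.

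If $d=n$ then $\delta=0$. If $d\leqslant n/2$, the Lemma applied to $g=(c,\dots,c)$ gives $\delta\leqslant G(\frac12)<0.96$.

If $n/2<d\leqslant\frac56n$, then $n\geqslant3$. Put $n$ pieces of size $c/2$ into bins in pairs, with a single piece in one more bin if $n$ is odd. At most $d-\frac{n-1}2\leqslant\frac n2$ bins retain free space, and $\tau_1=1-\frac c2\leqslant\frac25$. By the Lemma,

$$\delta\leqslant\eta(\tfrac35)+\eta(\tfrac25)+\tfrac25G(\tfrac12)<1.06 .$$

Now let $\frac56n<d<n$, so that $\varepsilon\triangleq c-1\geqslant1/d$. In step $k$, pack $n$ pieces of size $w_k=c/t_k$, for an integer $t_k$, without exceeding the capacity. Use first the partly filled bins, as far as possible. Then use empty bins, completing each before opening the next. After $k$ steps at most $k$ bins are partly filled, and the free space, in units of $c$, is

$$S_k=d-n\sum_{i\leqslant k}\frac1{t_i}=d\tau_k .$$

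Take $t_1=2$ and $t_2=3$. This is possible because the first step leaves room for at least $3(d-\frac n2)-\frac12>n-\frac12$ pieces of size $c/3$. Then $0<S_2<n/N_2$.

As long as $0<S_k<n/N_k$, let $t=t_{k+1}$ be the least positive integer for which the pieces fit. Writing $N=N_k$, necessarily $t\geqslant N+1$. If $t=N+1$ then $S_{k+1}<n/N_{k+1}$. If $t\geqslant N+2$, minimality gives $(t-1)S_k-k\leqslant n-1$, whence

$$S_{k+1}\leqslant\frac n{(N+1)(N+2)}+\frac{k-1}{N+1}.\tag{2}$$

If the process never ends, or ends with no free space, it yields a packing with $J=0$. Otherwise it ends at the first $K\geqslant3$ with $S_K\geqslant n/N_K$. Then (2) holds with $k=K-1$ and $N=N_{K-1}\geqslant6$. Comparing it with $S_K\geqslant\frac n{N(N+1)}$ gives $2n\leqslant(K-2)N(N+2)$. Consequently,

$$S_K\leqslant\frac{(K-2)(N+2)}{2(N+1)}\leqslant\tfrac47(K-2),\qquad \tau_K\leqslant\frac c{N_K}+\frac{K-2}{s_Kd}.$$

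Also $\tau_K\leqslant\tau_{K-1}<\frac6{5N}$. At most $K+S_K\leqslant2K-2$ bins have free space. Divide the vector of free spaces by $\tau_K$, and round its coordinates to neighbouring integers with the sum $n$. This defines a last word, of mass $\tau_K$. The loads of those bins then differ from $c$ by at most $\tau_K$, so

$$J\leqslant(2K-2)\tau_K^2\leqslant(2K-2)\cdot\frac{4(K-2)}{7d}\cdot\frac6{5N_{K-1}}<\frac{0.46}d,$$

the worst case being $K=3$.

Let $\ell_k\triangleq\ln(s_{k+1}/s_k)<\ln s_k$. In all cases, nonnegativity of divergence and summation by parts give

$$H(w)\leqslant\sum_iw_i\ln s_i=\ln2+\sum_{k\geqslant1}\tau_k\ell_k,\qquad \sigma=\ln2+\sum_{k\geqslant1}\frac{\ell_k}{N_k}.$$

Here $\tau_1=\frac12-\frac\varepsilon2$ and $\tau_2=\frac16-\frac{5\varepsilon}6$. For $k\geqslant3$, $\tau_k\leqslant(1+\varepsilon)/N_k$, up to the extra term at $k=K$. That term contributes at most

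$$\frac{(K-2)\ln s_K}{s_Kd}\leqslant\frac{\ln7}{7d}<\frac{0.28}d .$$

Since $\frac12\ell_1+\frac56\ell_2>0.908$ and $\sum_{k\geqslant3}\ell_k/N_k<0.046$, inequality (1) yields

$$\delta\leqslant\sigma-0.86\,\varepsilon+0.74/d\leqslant\sigma-\varepsilon/10 .$$

Finally, let $d=kn+b$ with $k\geqslant1$ and $0\leqslant b<n$. Give the mass $n/d$ to each of $k$ words that together use $kn$ distinct letters. Give the mass $b/d$ to a global maximizer over the other $b$ letters. Then

$$H+J=\ln\tfrac dn+\tfrac bd\big[\ln\tfrac nb+\delta(n,b)\big],$$

where the last term is absent for $b=0$. By the previous cases, this term is at most $\frac1e+\frac\sigma2<1$. $\square$

Let $\alpha>0$ and let $w_1\geqslant w_2\geqslant\dots$ be nonnegative with the sum one. When $w_k>0$, call a vector $a$ of $k$ nonnegative integers a *pattern* if $\langle a,w\rangle\triangleq\sum_{i\leqslant k}a_iw_i\leqslant\alpha$. Let $\beta_k$ be the largest $\beta$ such that $(\beta,\dots,\beta)$ is a convex combination of patterns. This is the linear programming relaxation of bin packing [7]: $n$ pieces of each of the first $k$ sizes need about $n/\beta_k$ bins of capacity $\alpha$.

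The sequence $w$ is *$\alpha$-admissible* if $w_k>0$ and $\beta_k>\alpha$ for every $k$. Let

$$E(\alpha)\triangleq\inf\{H(w)\colon w\text{ is }\alpha\text{-admissible}\}.$$

For a pm $P$, let $w(P)$ list its masses in nonincreasing order, followed by zeros.

**Proposition 2.** *Let $(n,d)$ run through a sequence with $n/d\to\alpha>0$, and assume that $\alpha$ is irrational or $n-\alpha d\to+\infty$. Then $\delta(n,d)\to E(\alpha)$. For any choice of global maximizers $P$, the sequences $w(P)$ are relatively compact in $\ell^1$, and each limit point is $\alpha$-admissible with the entropy $E(\alpha)$. In particular, the number of atoms of $P$ tends to infinity.*

*Proof.* Either assumption implies $d\to\infty$. By Proposition 1, $H(P)$ and $J(m)$ stay bounded. Since $w_i(P)\leqslant1/i$, the masses beyond the $k$-th sum to at most $H(P)/\ln k$. This gives relative compactness. Pass to a subsequence with $w(P)\to w$.

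Suppose that $w_k>0$ and $\beta\triangleq\beta_k\leqslant\alpha$. The number $\beta\geqslant0$ is the value of a linear program with integer data, hence rational. Under either assumption, therefore, $n-\beta d\to+\infty$. By duality, there is $y\in\mathbb R^k$ with $\sum y_i=1$ and $\langle a,y\rangle\leqslant\beta$ for all patterns $a$. Let $a^j$ count the letter $j$ in the $k$ heaviest words of $P$. Then

$$\sum_j\big(\langle a^j,y\rangle-\beta\big)=n-\beta d .\tag{3}$$

Only those $a^j$ that are not patterns can contribute positive terms. By discreteness, there is $\gamma>0$ such that $\langle a,w\rangle\geqslant(1+2\gamma)\alpha$ for every nonnegative integer vector $a$ that is not a pattern. The corresponding letters eventually have $m_j\geqslant(1+\gamma)c$. As $f(t)/t$ increases for $t\geqslant c$, they satisfy $f(m_j)\geqslant\kappa m_j$ with a constant $\kappa>0$. Moreover, eventually

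$$\langle a^j,y\rangle\leqslant Cm_j,\qquad C=2\max_i|y_i|/w_k .$$

Hence (3) is at most $CJ(m)/\kappa$, which is bounded, a contradiction.

Thus $\beta_k>\alpha$ whenever $w_k>0$. If $w_k$ were the last positive term, pairing $(\beta_k,\dots,\beta_k)$ with $w$ would give $\beta_k\leqslant\alpha$. So $w$ is $\alpha$-admissible. By Fatou's lemma, along the subsequence,

$$E(\alpha)\leqslant H(w)\leqslant\liminf\delta(n,d).$$

It remains to prove $\limsup\delta\leqslant H(w)$ for an arbitrary $\alpha$-admissible $w$. Fix $k$ and write $(\beta_k,\dots,\beta_k)=\sum_a\lambda_aa$ as a convex combination of patterns. Reserve $\lfloor\lambda_ad\rfloor$ bins for the pattern $a$, and use pieces of sizes $cw_i/\alpha$, $i\leqslant k$. No capacity is exceeded, and eventually there are $\beta_kd-O(1)\geqslant n$ places for each kind. Put in $n$ pieces of each kind and fill the rest by the Lemma. By (1),

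$$\limsup\delta\leqslant\sum_{i\leqslant k}\eta(w_i)+\eta(\tau_k)+\tau_kG(1/\alpha).$$

Let $k\to\infty$. $\square$

The next proof adapts two known arguments. The product-sum inequality (5) is modelled on the work of Hensley [8] and Averkov [2] on lattice simplices. The comparison of partial sums follows Soundararajan [15] and Nathanson [14], who treat unit fractions; see also [3].

**Proposition 3.** *Let $\alpha=q/p$, where $p,q$ are positive integers and $p$ divides $q+1$. Put*

$$t_1=\frac{q+1}p,\qquad t_{k+1}=q\,t_1\cdots t_k+1 .$$

*Then $w^*_k\triangleq\alpha/t_k$ is the unique $\alpha$-admissible sequence of the least entropy. Hence, if $n/d\to\alpha$ and $n-\alpha d\to+\infty$, then*

$$\delta(n,d)\to\sum_k\frac\alpha{t_k}\ln\frac{t_k}\alpha,$$

*and $w(P)\to w^*$ for any choice of global maximizers $P$.*

*Proof.* By induction,

$$p-q\sum_{i\leqslant k}\frac1{t_i}=\frac1{t_1\cdots t_k}.\tag{4}$$

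So $w^*$ is decreasing with the sum one. The zero vector and $t_i$ times the $i$-th unit vector are patterns for $w^*$. This implies $\beta_k\geqslant(\sum_{i\leqslant k}1/t_i)^{-1}>\alpha$, and $w^*$ is admissible.

Let $w$ be any admissible sequence and $v\triangleq w/\alpha$. Then $v_i\leqslant1$, because $\beta_1>0$. The main claim is

$$p-q\sum_{i\leqslant k}v_i\geqslant v_1\cdots v_k,\qquad k\geqslant1 .\tag{5}$$

The left side equals $p\tau_k>0$. The $k$ linear forms $z_i-w_i(z_1+\dots+z_k)$ have the determinant $\tau_k$. If (5) fails, the open parallelepiped

$$|z_i-w_i(z_1+\dots+z_k)|<v_i,\qquad i\leqslant k,$$

has a volume greater than $2^kp$. By Minkowski's convex body theorem [6], it contains a nonzero point of every sublattice of $\mathbb Z^k$ of index $p$. Thus it contains an integer vector $z\neq0$ with $\sum z_i=pu$ for an integer $u$. By symmetry $u\geqslant0$ can be assumed, and $u=0$ would force $z=0$.

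Now $z_i<(1+qu)v_i$ for all $i$. A pattern $a$ has $\langle a,v\rangle\leqslant1$, so the integer $\langle a,z\rangle$ is at most $qu$. Averaging over patterns gives $\beta_k\,pu\leqslant qu$, that is, $\beta_k\leqslant\alpha$. This contradiction proves (5).

Let $D_k\triangleq\sum_{i\leqslant k}(1/t_i-v_i)$, and suppose that $k$ is the first index with $D_k<0$. Then (4) and (5) give $v_1\cdots v_k<1/(t_1\cdots t_k)$. Since $v$ is nonincreasing,

$$0<\sum_{i\leqslant k}\ln\frac1{t_iv_i}\leqslant\sum_{i\leqslant k}\frac{1/t_i-v_i}{v_i}=\sum_{i<k}D_i\Big(\frac1{v_i}-\frac1{v_{i+1}}\Big)+\frac{D_k}{v_k}<0,$$

which is absurd. Hence no tail sum of $w^*$ exceeds the corresponding tail sum of $w$. As $\ln(1/w_i)$ is nondecreasing,

$$H(w^*)\leqslant\sum_iw_i^*\ln\frac1{w_i}\leqslant H(w),$$

and the first inequality is strict unless $w=w^*$. The last assertion follows from Proposition 2. $\square$

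**Proposition 4.** *Along a sequence of pairs $(n,d)$, the difference $\delta(n,d)-\ln^+\frac dn$ tends to $\sigma$ if and only if $n-d\to+\infty$ and $n/d\to1$. In this case, for every $k$, the $k$-th largest mass of any global maximizer tends to $1/s_k$.*

*Proof.* Sufficiency and the convergence of masses are the case $p=q=1$ of Proposition 3.

Conversely, let the difference tend to $\sigma$. By Proposition 1, eventually $d<n$, and $n/d\to1$. Thus $d\to\infty$. It suffices to exclude a subsequence on which $r=n-d$ is constant.

Fix $k$, and let $N=N_k$ and $n\geqslant rN$. Take the masses $w_i=N/((N-1)s_i)$, $i\leqslant k$, which sum to one. Put one piece of each kind into each of $n-rN$ bins. Put the remaining $rN$ pieces of kind $i$ into $rN/s_i$ further bins, $s_i$ in each. There are $r(N-1)$ further bins in all, each with the load $N/(N-1)$, so exactly $d$ bins are used. Since $n\ln c\geqslant r$,

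$$J=rN\ln\frac N{N-1}-n\ln c\leqslant\frac r{N-1}.$$

Also,

$$H(w)\leqslant\frac N{N-1}\sum_{i\leqslant k}\frac{\ln s_i}{s_i}\leqslant\sigma-\frac{\ln N}N+\frac\sigma{N-1}.$$

For $k$ large in terms of $r$, the sum of these bounds is a constant smaller than $\sigma$, a contradiction. $\square$

**Proposition 5.** *If $n\geqslant d$, every global maximizer of $\rho$ has at most $4\ln d+14$ atoms. If $n=d+r$ with $2\leqslant r\leqslant\sqrt d$, every global maximizer has at least $\log_2\ln r-3$ atoms.*

*Proof.* Let $w_1\geqslant\dots\geqslant w_L>0$ be the masses of a global maximizer, and $a_{ij}$ the letter counts of its atoms. For $0\leqslant k<L$, the atoms beyond the $k$-th can be replaced, by the Lemma with $x=1$, without changing any load. By optimality,

$$\tau_k\ln\frac1{w_{k+1}}\leqslant\sum_{i>k}\eta(w_i)\leqslant\eta(\tau_k)+\tau_k\ln4 .$$

Therefore

$$w_{k+1}\geqslant\tau_k/4\qquad\text{and}\qquad\tau_k\leqslant(3/4)^k .\tag{6}$$

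For the upper bound assume $L\geqslant2$, and let $m_*$ be the least load. Moving a piece to a lightest bin cannot decrease $J$, so $m_j\leqslant m_*+w_i$ whenever $a_{ij}>0$. A heaviest bin has a load at least $c\geqslant1>w_1$. It thus contains at least two pieces, one of them no larger than half of its load. Hence $m_*\geqslant c/2$.

Differentiation within the support shows that $w_i$ is proportional to $\prod_jm_j^{a_{ij}}$, as in [4]. For any two atoms, it follows that

$$w_i/w_{i'}\leqslant(1+w_i/m_*)^n\leqslant e^{2dw_i}.$$

Let $k=\lceil\ln(2d)/\ln\frac43\rceil$ and suppose $L>k$. By (6), $w_{k+1}\leqslant1/(2d)$, so all later masses are at least $w_{k+1}/e$. Since $\tau_k\leqslant4w_{k+1}$ and $4e<11$, this gives $L\leqslant k+10\leqslant4\ln d+14$.

For the lower bound let $\pi_i\triangleq\prod_{h\leqslant i}(w_h/2)$, with $\pi_0=1$. Let $k\geqslant1$ be the first index with $\tau_k\leqslant\pi_k/2$; it exists because $\tau_L=0$. By (6), $\pi_{i+1}\geqslant\pi_i^2/16$ for $i<k$, whence

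$$\pi_k\geqslant16^{1-2^k}.\tag{7}$$

Minkowski's theorem on linear forms [6] provides integers $z_1,\dots,z_k,T$, not all zero, with

$$|z_i-w_iT|<w_i/2,\qquad |T|\leqslant1/\pi_k .$$

Necessarily $T\neq0$, and $T\geqslant1$ can be assumed. As $|\sum z_i-T|<\frac12+\tau_kT\leqslant1$, in fact $\sum z_i=T$. The integers $e_j\triangleq\sum_{i\leqslant k}z_ia_{ij}-T$ therefore sum to $rT$. When $e_j\geqslant1$,

$$m_j\geqslant\frac{T+e_j}{T+1/2}\geqslant1+\frac{e_j}{3T}.$$

Suppose $T\leqslant d/(6r)$. Then $c\leqslant1+\frac1{6T}$, and these loads exceed $c$ by at least $e_j/(6T)$. On $[c,c+\frac1{6T}]$ one has $f''\geqslant\frac34$, so by convexity

$$f(m_j)\geqslant e_jf\big(c+\tfrac1{6T}\big)\geqslant\frac{e_j}{96T^2}.$$

Summation and Proposition 1 give $\sigma>J\geqslant r/(96T)$, thus $T>r/104$. The same conclusion holds when $T>d/(6r)$, because $d\geqslant r^2$.

Hence $\pi_k<104/r$. With (7), this implies $r<16^{2^k+1}$, and so $L\geqslant k\geqslant\log_2\ln r-3$. $\square$

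## 3 Example

Let $n=42r$ and $d=41r$. Take one word using $21r$ letters twice each, a second using $14r$ other letters three times each, and a third using the last $6r$ letters seven times each. With the masses

$$\tfrac{21}{41},\quad\tfrac{14}{41},\quad\tfrac6{41},$$

all loads equal $\frac{42}{41}$. This pm has $n\ln d-\rho=0.9908\ldots$ for every $r$. The best pm with a single atom has $n\ln d-\rho=r\,(2\ln2-42\ln\frac{42}{41})>0.37\,r$, and so it is not a global maximizer once $r\geqslant3$.

When $n=\lfloor\alpha d\rfloor+\lfloor\sqrt d\rfloor$ and $d\to\infty$, Proposition 3 gives the following limits.

| $\alpha$ | masses of global maximizers | $\delta(n,d)$ |
|---|---|---|
| $1$ | $\frac12,\frac13,\frac17,\frac1{43},\dots$ | $\sigma\approx1.0824$ |
| $\frac32$ | $\frac34,\frac3{14},\frac3{86},\dots$ | $\frac32\sigma-\frac12\ln3-\ln\frac32\approx0.6688$ |
| $2$ | $\frac23,\frac27,\frac2{43},\dots$ | $2\sigma-2\ln2\approx0.7785$ |

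On the other hand, $\delta(d,d)=\delta(2d,d)=0$. Thus the assumption on rational $\alpha$ in Proposition 2 cannot be dropped.

## 4 Discussion

If $P$ is the empirical distribution of a sample of words, $\rho(P)$ is the log-likelihood ratio, per word, of the unrestricted model against the i.i.d. model. Over two letters, the samples that fit worst repeat one balanced word [12]. Proposition 4 describes the opposite extreme, where $n-d$ is large but small in comparison with $d$. A worst empirical distribution must then give about one half to one word, one third to another, one seventh to a third, and so on. If the words are reduced to their letter counts and the multinomial family is used, the maximum is always $(n-1)\ln d$ [9], and no such arithmetic appears.

Sylvester's sequence is known to govern lower bounds in on-line bin packing [11] and extremal lattice simplices with one interior lattice point [2, 3]. Neither unit fractions nor any lattice simplex is imposed here, since the masses are arbitrary real numbers and overloaded bins are merely penalized. The arithmetic enters through (3), which turns bounded $J$ into admissibility, and through (5), which turns admissibility into a product-sum inequality.

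The value $E(\alpha)$ has been computed only for the ratios in Proposition 3. Sequences with a rational limit $\alpha$ along which $n-\alpha d$ does not tend to $+\infty$ are not covered by Proposition 2. By Proposition 5, the largest number of atoms of a global maximizer, over all $n\geqslant d$, has an order between $\ln\ln d$ and $\ln d$. Its exact order remains open.
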